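\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\UJ}{\frac12\mathrm{UJ}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diam}{diam}

\title{Nearly Exact L-Convex Relaxations and the Distance to D-Convexity:\\
A Tight $\sqrt{\log n}$ Bound on the Unit Hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yokoyama, Iwamasa, and Kimura showed that the local convex extension of a function on $\{0,1\}^n$ gives an L-convex relaxation exactly when the function is D-convex, that is, submodular after a coordinate reflection. Such a relaxation preserves the minimum value under every linear perturbation.

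We determine, up to a constant factor, how far this characterization extends to relaxations that are only nearly exact. If a real-valued function on $\{0,1\}^n$ has an L-convex relaxation that loses at most $\varepsilon$ under every linear perturbation, then it is within $O(\varepsilon\sqrt{\log n})$ of a D-convex function in the maximum norm. The factor $\sqrt{\log n}$ is necessary: for all large $n$, we construct a $[0,1]$-valued function with $\varepsilon=O(1/\sqrt{\log n})$ at distance at least $1/30$ from every D-convex function. The same factor is optimal for the existence of nearly opposite pairs in majority-closed sets. For real-valued functions on the integer lattice, the bound holds on each unit hypercube, but no global bound exists, already in dimension three.
\end{abstract}

\noindent\textbf{Keywords:} Discrete convex analysis; L-extendability; D-convexity; Bisubmodular functions; Stability; Gaussian comparison

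\section{Introduction}

One way to apply discrete convex analysis~\cite{Mur} to a hard minimization problem is to extend the objective function to a discrete convex function on a finer grid. Hirai's L-convex relaxations~\cite{Hir15,Hir18} formalize this idea. On $\{0,1\}^n$ they are the bisubmodular relaxations, which generalize roof duality~\cite{HHS,Kol} and are used in fixed-parameter algorithms~\cite{IWY}. Every real-valued function on $\{0,1\}^n$ has such a relaxation~\cite{HI}, but its minimum value may be smaller than that of the function.

Yokoyama, Iwamasa, and Kimura~\cite{YIK} studied the case in which the local convex extension is itself an L-convex relaxation. Nothing is then lost, whatever linear function is added to the objective. They proved three characterizations of this case. A nonempty subset of $\{0,1\}^n$ has the property when it is majority-closed and has a relative opposite pair. A function on $\{0,1\}^n$ has it when it is D-convex in the sense of Fujishige~\cite{Fuj14}. A function on $\Z^n$ has it when it is integrally convex and D-convex on each unit hypercube. Each of these conditions is also necessary. Thus exactness under all linear perturbations is always explained by hidden submodularity.

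We ask whether the same is true of near-exactness. The \emph{gap} of a relaxation is the largest amount by which it lowers the minimum value of a linear perturbation. Does a small gap force the function to be close to a D-convex function? For quadratic functions on $\{0,1\}^n$ it does, and the distance is at most half the gap (Remark~\ref{rem:quadratic}). We show that in general the worst ratio of distance to gap has order exactly $\sqrt{\log n}$.

Our starting point is an inequality for bisubmodular functions. The center of the hypercube can be written as a convex combination of vertices in many ways. Measure the cost of such a combination by its excess over the value at the center. We prove that some pair of opposite vertices costs at most $O(\sqrt{\log n})$ times as much as the cheapest combination (Theorem~\ref{thm:width}).

We then treat the three settings of~\cite{YIK} in turn. If the convex hull of a majority-closed set comes within $\ell_1$-distance $\rho$ of the center, then the set has two points that agree in only $O(\rho\sqrt{\log n})$ coordinates (Theorem~\ref{thm:sets}). If a real-valued function on $\{0,1\}^n$ has a relaxation with gap $\varepsilon$, then it is within $O(\varepsilon\sqrt{\log n})$ of a D-convex function (Theorem~\ref{thm:cube}). For both statements we give examples that match the bound up to a constant factor. In particular, there are $[0,1]$-valued functions whose gaps tend to zero while their distances to D-convexity stay bounded away from zero.

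For real-valued functions on $\Z^n$, the same optimal bound holds on each unit hypercube, even if a different relaxation may be chosen for each perturbation (Theorem~\ref{thm:lattice}). The case of zero gap shows that the class of~\cite{YIK} already contains every real-valued L-extendable function whose linear perturbations, when bounded below, all have exact relaxations. The local approximations cannot in general be joined: a function on $\Z^3$ with gap at most one can be at infinite distance from that class (Example~\ref{ex:global}).

Earlier stability results for set functions assume that the defining inequalities hold up to an additive error. Kalton and Roberts~\cite{KR} obtained a dimension-free bound for modularity. Chierichetti, Dasgupta, and Kumar~\cite{CDK} proved the bounds $\Omega(\sqrt n)$ and $O(n^2)$ for submodularity. Our hypothesis is different, and the reflection has to be found as well.

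The order $\sqrt{\log n}$ is familiar from the rounding theorem of Arora, Rao, and Vazirani~\cite{ARV} and its application to Min UnCut by Agarwal, Charikar, Makarychev, and Makarychev~\cite{ACMM}. Those methods may also yield our upper bound for sets, which involves only pairwise constraints. Their analysis is carried out edge by edge, and the related analysis of polymatroidal networks~\cite{CKRV} is carried out node by node. A general bisubmodular function comes with no such decomposition. We use instead a variant of the Sudakov--Fernique comparison, proved by Gaussian interpolation as in Chatterjee~\cite{Cha}. Our examples are built on Kneser graphs with fractional chromatic number close to two, and their analysis rests on a theorem of Kleitman~\cite{Kle}.

\section{Preliminaries}

We fix the terminology, state the known results that we use, and define the quantities to be compared.

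\subsection{Notation}

Throughout, $n\ge2$, and functions are real-valued unless stated otherwise. We put $[n]=\{1,\dots,n\}$ and write $\chi_S$ for the characteristic vector of $S\subseteq[n]$. Let $e_i=\chi_{\{i\}}$, $\one=\chi_{[n]}$, and $c=\frac12\one$. For $p\in\R^n$, put $f[-p](x)=f(x)-\langle p,x\rangle$. For $f:\Z^n\to\R$ and $z\in\Z^n$, define $f_z$ on $\{0,1\}^n$ by $f_z(x)=f(z+x)$.

Let $f$ be a function on $\Z^n$ or on $\{0,1\}^n$. Its \emph{local convex extension} $\tilde f$ is defined on $\R^n$ or on $[0,1]^n$, respectively. The value $\tilde f(y)$ is the minimum of $\E f(x)$ over random integer points $x$ with $\lfloor y\rfloor\le x\le\lceil y\rceil$ and $\E x=y$. The function $f$ is \emph{integrally convex} if $\tilde f$ is convex. On the unit hypercube, $\tilde f$ is the convex envelope of $f$.

\subsection{L-convex relaxations and D-convexity}

The hyperplanes $2x_i=k$ and $x_i\pm x_j=k$, where $k\in\Z$ and $i\ne j$, cut $\R^n$ into the \emph{$\UJ$-simplices}. A function $g$ on $(\frac12\Z)^n$ or on $\{0,\frac12,1\}^n$ is \emph{$\UJ$-convex} if its affine interpolation over these simplices is convex. This agrees with the definition by midpoint inequalities~\cite[Theorem~4.5 and Example~12]{Hir18}.

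A $\UJ$-convex function $g$ that agrees with $f$ at the integer points is an \emph{L-convex relaxation}, or simply a \emph{relaxation}, of $f$. Convexity gives $g\le\tilde f$. We call $f$ \emph{L-extendable} if it has a relaxation. It is \emph{L-extendable through its local convex extension} if the restriction of $\tilde f$ to the half-integral points is a relaxation.

For $x,y\in\{-1,0,1\}^n$, let $(x\sqcap y)_i$ be $x_i$ if $x_i=y_i$ and $0$ otherwise, and let $(x\sqcup y)_i=\operatorname{sign}(x_i+y_i)$. A function $b$ is \emph{bisubmodular} if
\[
b(x)+b(y)\ge b(x\sqcap y)+b(x\sqcup y)\qquad\text{for all }x,y.
\]
We transfer these notions to $\{0,\frac12,1\}^n$ by the map $x\mapsto c+\frac12x$. If $b(0)=0$, the \emph{Lov\'asz extension} $\hat b:\R^n\to\R$ is the extension of $b$ that is linear on each cone cut out by the hyperplanes $x_i=0$ and $x_i=\pm x_j$. By a theorem of Qi~\cite{Qi} (see also~\cite[Theorem~5]{Kol}), $b$ is bisubmodular if and only if $\hat b$ is convex, and hence sublinear. So $\UJ$-convexity on the unit hypercube is the same as bisubmodularity.

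A set $X\subseteq\{0,1\}^n$ is \emph{majority-closed} if it contains the coordinatewise majority of any three of its points.

\begin{proposition}[{\cite[Theorem~1]{HI}}]\label{prop:HI}
A function $f:\{0,1\}^n\to\R\cup\{+\infty\}$ extends to a bisubmodular function $\{0,\frac12,1\}^n\to\R\cup\{+\infty\}$ if and only if the set on which $f$ is finite is majority-closed.
\end{proposition}

A function $h$ on $\{0,1\}^n$ is \emph{D-convex} if, for some $T\subseteq[n]$, it becomes submodular when $x_i$ is replaced by $1-x_i$ for all $i\in T$. The convex envelope of a submodular function is its Lov\'asz extension~\cite{Lov}. Hence, in this case,
\begin{equation}\label{eq:center}
\tilde h(c)=\tfrac12\bigl(h(\chi_T)+h(\one-\chi_T)\bigr).
\end{equation}

\begin{proposition}[{\cite[Theorems~1 and~4]{YIK}}]\label{prop:YIK}
Let $f:\Z^n\to\R$ be L-extendable. Then $f$ is integrally convex. Moreover, $f$ is L-extendable through its local convex extension if and only if $f_z$ is D-convex for every $z\in\Z^n$.
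\end{proposition}

\subsection{Gap, distance, and width}

For a relaxation $g$ of $f$, on the hypercube or on the lattice, define
\[
\gap(f,g)=\sup_p\bigl(\inf f[-p]-\inf g[-p]\bigr),
\]
where $p$ ranges over the vectors for which $f[-p]$ is bounded below.

\begin{lemma}\label{lem:gap}
Let $f$ be L-extendable. For every half-integral point $y$ there is $p\in\R^n$ such that $f[-p]$ is bounded below and every relaxation $g$ of $f$ satisfies
\begin{equation}\label{eq:support}
\tilde f(y)-g(y)\le\inf f[-p]-\inf g[-p].
\end{equation}
Moreover, $\gap(f,g)=\sup_y(\tilde f(y)-g(y))$, where $y$ ranges over the half-integral points.
\end{lemma}

\begin{proof}
The definition of $\tilde f$ gives $\inf f[-p]=\inf\tilde f[-p]$ for all $p$. The function $\tilde f$ has a subgradient $p$ at $y$: it is polyhedral and convex in the hypercube case, and finite and convex in the lattice case by Proposition~\ref{prop:YIK}. For this $p$ we have $\inf f[-p]=\tilde f[-p](y)$, which gives~\eqref{eq:support}. Conversely, if $\tilde f-g\le\varepsilon$ at all half-integral points, then $\inf g[-p]\ge\inf f[-p]-\varepsilon$ for every $p$.
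\end{proof}

For $f:\{0,1\}^n\to\R$, the \emph{distance to D-convexity} is
\[
d(f)=\min\{\|f-h\|_\infty\mid h:\{0,1\}^n\to\R\text{ is D-convex}\}.
\]
The minimum is attained because the D-convex functions form a finite union of closed cones. The \emph{width} of a relaxation $g$ of $f$ is
\[
w(g)=\min_{x\in\{0,1\}^n}\frac{f(x)+f(\one-x)}2-g(c).
\]
Clearly $w(g)\ge\tilde f(c)-g(c)\ge0$.

\section{An Inequality for Opposite Pairs}

We reverse the last inequality at the cost of a factor $O(\sqrt{\log n})$.

In this section, $g$ is a relaxation of $f:\{0,1\}^n\to\R$, and $w=w(g)$. Put
\[
b(y)=g(c+\tfrac12y)-g(c)\quad(y\in\{-1,0,1\}^n),
\qquad
\nu(y)=\frac{\hat b(y)+\hat b(-y)}2\quad(y\in\R^n).
\]
The function $\nu$ is a seminorm. It is the Lov\'asz extension of its restriction to $\{-1,0,1\}^n$, and this restriction is bisubmodular. By definition, $w$ is the minimum of $\nu$ on $\{-1,1\}^n$. Our first lemma turns this lower bound at sign vectors into a lower bound at all vectors.

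\begin{lemma}\label{lem:weights}
There are $a_1,\dots,a_n\ge0$ with $\sum_ia_i=w/3$ such that
\[
\nu(y)\ge\|y\|_a:=\sum_{i=1}^na_i|y_i|\qquad(y\in\R^n).
\]
\end{lemma}

\begin{proof}
After reflecting coordinates, we may assume that $\nu(\one)=w$. The set function $F(S)=\nu(\chi_S)$ is nonnegative and submodular, with $F(\emptyset)=0$ and $F([n])=w$. Hence $F'(S)=\min_{U\supseteq S}F(U)$ is nondecreasing and submodular, with the same values at $\emptyset$ and $[n]$. The greedy vector $\alpha_i=F'([i])-F'([i-1])$ is nonnegative, has sum $w$, and satisfies
\begin{equation}\label{eq:greedy}
\sum_{i\in S}\alpha_i\le F'(S)\le F(S)\qquad(S\subseteq[n]).
\end{equation}

Let $[n]$ be the disjoint union of $P,Q,R$, and let $y=\chi_P-\chi_Q$. Bisubmodularity of $\nu$ at the pairs $(\one,y)$ and $(\one,-y)$, and submodularity of $F$, give
\begin{align*}
F(P)+F(P\cup R)&\le w+\nu(y),\\
F(Q)+F(Q\cup R)&\le w+\nu(y),\\
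w+F(R)&\le F(P\cup R)+F(Q\cup R).
\end{align*}
Since $y+\chi_R\in\{-1,1\}^n$, we also have
\[
w\le\nu(y+\chi_R)\le\nu(y)+F(R).
\]
The sum of these four inequalities is $F(P)+F(Q)\le3\nu(y)$. By~\eqref{eq:greedy}, the vector $a=\alpha/3$ satisfies $\|y\|_a\le\nu(y)$ on $\{-1,0,1\}^n$. Both sides are linear on each cone in the definition of the Lov\'asz extension, and these cones are generated by vectors in $\{-1,0,1\}^n$. So the inequality holds on $\R^n$.
\end{proof}

Fix such a vector $a$, and put $A=w/3$. For $u,x\in\R^n$, define
\begin{equation}\label{eq:H}
H_u(x)=\inf_{y\in\R^n}\left\{\frac{\hat b(u+y)+\hat b(u-y)}2+\|x-y\|_a\right\}.
\end{equation}
This value is finite, since $\hat b(u)\le H_u(x)\le\hat b(u)+\|x\|_a$. It is jointly convex in $(u,x)$, being a partial minimum of a convex function. Moreover,
\begin{equation}\label{eq:Hprops}
|H_u(x)-H_u(x')|\le\|x-x'\|_a,
\qquad
H_0(x)=\|x\|_a,
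\end{equation}
where the second relation follows from Lemma~\ref{lem:weights} and the triangle inequality.

The next lemma says that the Gaussian mean of $H_u$ changes little when each covariance changes little, with no dependence on $n$. It is proved in Appendix~\ref{app:comparison}.

\begin{lemma}\label{lem:comparison}
Let $G,G'$ be centered Gaussian vectors in $\R^n$ whose covariance matrices $\Sigma,\Sigma'$ have the same diagonal. Let $\eta\ge0$ satisfy $|\Sigma_{ij}-\Sigma'_{ij}|\le\eta^2$ for all $i,j$. Then, for every $u\in\R^n$,
\[
\E H_u(G)\le\E H_u(G')+\sqrt{2/\pi}\,\eta A.
\]
\end{lemma}

We will apply the lemma with $G'$ a Gaussian combination of $O(\log n)$ random vertices. The coefficients of this combination have both signs, whereas we control $b$ only at the sampled vertices and not at their opposites. The shift $u$ makes the truncated coefficients nonnegative. It has mean zero, so Jensen's inequality removes it at the end.

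\begin{theorem}[Opposite pairs]\label{thm:width}
Let $g$ be a relaxation of $f:\{0,1\}^n\to\R$. Then
\[
w(g)\le270\sqrt{\ln n}\,\bigl(\tilde f(c)-g(c)\bigr).
\]
\end{theorem}

\begin{proof}
Put $\gamma=\tilde f(c)-g(c)$. By the definition of $\tilde f$, there is a random vector $Z\in\{-1,1\}^n$ with $\E Z=0$ and $\E b(Z)=\gamma$. Let $k=\lceil64\ln n\rceil$, and let $Z^1,\dots,Z^k$ be independent copies of $Z$. Define
\[
\Sigma=\E ZZ^\top,\qquad
\Sigma'=\frac1k\sum_{l=1}^kZ^l(Z^l)^\top,\qquad
\eta=\max_{i,j}|\Sigma_{ij}-\Sigma'_{ij}|^{1/2},\qquad
u=\frac2{\sqrt k}\sum_{l=1}^kZ^l.
\]
Both matrices have unit diagonal.

We first bound $\eta$. By Hoeffding's lemma, each of the fewer than $n^2$ variables $V=\pm(\Sigma'_{ij}-\Sigma_{ij})$ with $i<j$ satisfies $\E e^{\lambda V}\le e^{\lambda^2/(2k)}$ for $\lambda>0$. Jensen's inequality gives $e^{\lambda\E\eta^2}\le n^2e^{\lambda^2/(2k)}$. Taking $\lambda=2\sqrt{k\ln n}$, we obtain $\E\eta^2\le2\sqrt{(\ln n)/k}\le\frac14$. Therefore
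\begin{equation}\label{eq:eta}
\E\eta\le\tfrac12.
\end{equation}

We next fix $Z^1,\dots,Z^k$. Let $\xi_1,\dots,\xi_k$ be independent standard normal variables, and let $\bar\xi_l$ be the point of $[-2,2]$ nearest to $\xi_l$. Put
\[
G'=\frac1{\sqrt k}\sum_l\xi_lZ^l,
\qquad
Y=\frac1{\sqrt k}\sum_l\bar\xi_lZ^l.
\]
Then $G'$ is a centered Gaussian vector with covariance $\Sigma'$. The coefficients in $u\pm Y=k^{-1/2}\sum_l(2\pm\bar\xi_l)Z^l$ are nonnegative, so sublinearity gives
\[
\frac{\hat b(u+Y)+\hat b(u-Y)}2\le\frac2{\sqrt k}\sum_lb(Z^l).
\]
The variables $\xi_l-\bar\xi_l$ are independent and centered. They satisfy $|\xi_l-\bar\xi_l|\le\xi_l^2/8$, because $(|\xi_l|-4)^2\ge0$. Hence each coordinate of $G'-Y$ has second moment at most $3/64$, and $\E_\xi\|G'-Y\|_a\le\frac{\sqrt3}8A$. Choosing $y=Y$ in~\eqref{eq:H}, we obtain
\[
\E_\xi H_u(G')\le\frac2{\sqrt k}\sum_lb(Z^l)+\frac{\sqrt3}8A.
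\]
Let $G$ be a centered Gaussian vector with covariance $\Sigma$, independent of $Z^1,\dots,Z^k$. Lemma~\ref{lem:comparison} yields
\begin{equation}\label{eq:conditional}
\E_GH_u(G)\le\frac2{\sqrt k}\sum_lb(Z^l)+\left(\frac{\sqrt3}8+\sqrt{\frac2\pi}\,\eta\right)A.
\end{equation}

Finally, we average over $Z^1,\dots,Z^k$. The vector $u$ has mean zero and is independent of $G$. By convexity in $u$ and~\eqref{eq:Hprops},
\[
\E H_u(G)\ge\E H_0(G)=\E\|G\|_a=\sqrt{2/\pi}\,A.
\]
Together with~\eqref{eq:eta} and~\eqref{eq:conditional}, this gives
\[
\left(\frac12\sqrt{\frac2\pi}-\frac{\sqrt3}8\right)\frac w3\le2\sqrt k\,\gamma.
\]
The number in parentheses exceeds $0.18$, and $\sqrt k\le8.1\sqrt{\ln n}$ for $n\ge2$. Thus $w\le270\sqrt{\ln n}\,\gamma$.
\end{proof}

\section{Stability of the Characterizations and Matching Lower Bounds}

We now derive approximate versions of the three characterizations in~\cite{YIK}. In each case we show that the factor $\sqrt{\log n}$ cannot be reduced.

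\subsection{Majority-closed sets}

A family of sets is \emph{intersecting} if any two of its members have a common element. Kleitman~\cite{Kle} proved that the union of two intersecting families of subsets of an $N$-element set has at most $\frac34\cdot2^N$ members. Our lower bounds use the following standard consequence. From now on, $m$ is a large integer and
\begin{equation}\label{eq:r}
r=\lceil2\sqrt m\,\rceil,\qquad\text{so that}\qquad r<m\quad\text{and}\quad\frac r{2m}\le\frac3{2\sqrt m}.
\end{equation}

\begin{lemma}\label{lem:kleitman}
The union of two intersecting families of $(m-r)$-subsets of $[2m]$ contains at most a fraction $6/7$ of all $(m-r)$-subsets.
\end{lemma}

\begin{proof}
Let $\theta$ be this fraction. Add to each family all supersets of its members; both families remain intersecting. For $l\ge m-r$, a uniform $(m-r)$-subset of a uniform $l$-subset is uniform. Hence the new union contains at least a fraction $\theta$ of the $l$-subsets. By Chebyshev's inequality, the subsets of size less than $m-r$ make up at most a fraction $m/(2r^2)\le1/8$ of all subsets. Kleitman's theorem now gives $\frac78\theta\le\frac34$.
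\end{proof}

For a nonempty set $X\subseteq\{0,1\}^n$, let $\diam X$ be the largest Hamming distance between two of its points. Let $\rho(X)$ be the $\ell_1$-distance from $c$ to the convex hull of $X$. The midpoint of a farthest pair shows that $2\rho(X)\le n-\diam X$.

\begin{theorem}[Majority-closed sets]\label{thm:sets}
\leavevmode
\begin{enumerate}
\item[\textup{(i)}] Every nonempty majority-closed set $X\subseteq\{0,1\}^n$ satisfies
\[
n-\diam X\le1080\sqrt{\ln n}\,\rho(X).
\]
\item[\textup{(ii)}] For infinitely many $n$, there is a nonempty majority-closed set $X\subseteq\{0,1\}^n$ with $\rho(X)\le2n/\sqrt{\ln n}$ and $n-\diam X\ge n/7$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first prove (i). Apply Proposition~\ref{prop:HI} to the function that is $0$ on $X$ and $+\infty$ elsewhere, and let $Q$ be the set on which the extension is finite. Then $Q$ is closed under $\sqcap$ and $\sqcup$, and $Q\cap\{0,1\}^n=X$. Define
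\[
g(y)=\min_{q\in Q}\|y-q\|_1\qquad(y\in\{0,\tfrac12,1\}^n),
\]
and let $f$ be the restriction of $g$ to $\{0,1\}^n$. The function $(y,q)\mapsto\|y-q\|_1$ is convex and is affine on the $\UJ$-simplices of $[0,1]^{2n}$, so it is bisubmodular. Apply its bisubmodular inequality to $(y,q)$ and $(y',q')$, where $q,q'$ attain $g(y),g(y')$. This shows that $g$ is bisubmodular, and hence a relaxation of $f$.

Take a random point of $X$ whose mean $v$ satisfies $\|v-c\|_1=\rho(X)$. If $v_i>\frac12$, change a $1$ in coordinate $i$ to $0$ with probability $(v_i-\frac12)/v_i$, and act symmetrically if $v_i<\frac12$. The resulting point has mean $c$, and the expected number of changes is $\rho(X)$. Since $f$ is at most the Hamming distance to $X$, we get $\tilde f(c)\le\rho(X)$. As $g(c)\ge0$, Theorem~\ref{thm:width} provides $x\in\{0,1\}^n$ with
\[
\frac{f(x)+f(\one-x)}2\le g(c)+270\sqrt{\ln n}\,\bigl(\rho(X)-g(c)\bigr)\le270\sqrt{\ln n}\,\rho(X).
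\]

Let $q\in Q$ attain $g(x)$, and take any $x^0\in X$. The point $(x^0\sqcup q)\sqcup q$ agrees with $q$ where $q$ is integral and with $x^0$ elsewhere. It therefore lies in $X$, at distance at most $2f(x)$ from $x$. The same argument applies to $\one-x$. Hence $\diam X\ge n-2f(x)-2f(\one-x)$, which proves (i).

We next prove (ii). Let $n=\binom{2m}{m-r}$, and index the coordinates by the $(m-r)$-subsets of $[2m]$. Let $X$ consist of the characteristic vectors of intersecting families. If two sets each belong to at least two of three given families, then both belong to one of them. So $X$ is majority-closed.

For $j\in[2m]$, the sets containing $j$ form an intersecting family. The average of these $2m$ points of $X$ is $\frac{m-r}{2m}\one$. By~\eqref{eq:r} and $\ln n\le m\ln4$, we obtain $\rho(X)\le nr/(2m)\le2n/\sqrt{\ln n}$. Lemma~\ref{lem:kleitman} gives $\diam X\le6n/7$.
\end{proof}

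\subsection{Functions on a unit hypercube}

We begin by relating the distance to D-convexity to the width. The lower bound and the upper bound below are both needed.

\begin{lemma}\label{lem:distance}
If $g$ is a relaxation of $f:\{0,1\}^n\to\R$, then
\[
w(g)-\bigl(\tilde f(c)-g(c)\bigr)\le2d(f)\le w(g).
\]
\end{lemma}

\begin{proof}
Let $h$ be a D-convex function nearest to $f$, with reflecting set $T$. By~\eqref{eq:center},
\[
g(c)+w(g)\le\frac{f(\chi_T)+f(\one-\chi_T)}2\le\tilde h(c)+d(f)\le\tilde f(c)+2d(f).
\]
This is the first inequality.

For the second, reflect coordinates so that $b(\one)+b(-\one)=2w(g)$, where $b(y)=g(c+\frac12y)-g(c)$. Define
\[
h'(\chi_S)=g(c)+b(\chi_S)+b(-\chi_{[n]\setminus S})\qquad(S\subseteq[n]).
\]
Both nonconstant terms are submodular in $S$. Put $t=\chi_S-\chi_{[n]\setminus S}$, so that $f(\chi_S)=g(c)+b(t)$. Sublinearity of $\hat b$ gives
\begin{gather*}
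b(t)\le b(\chi_S)+b(-\chi_{[n]\setminus S}),\\
2b(\chi_S)\le b(t)+b(\one),\qquad
2b(-\chi_{[n]\setminus S})\le b(t)+b(-\one).
\end{gather*}
Thus $f\le h'\le f+w(g)$, and the D-convex function $h'-\frac12w(g)$ is within $\frac12w(g)$ of $f$.
\end{proof}

We construct the extremal function on the whole lattice, so that it also serves in Section~\ref{sec:lattice}.

\begin{lemma}\label{lem:example}
For all sufficiently large $n$, there are $f:\Z^n\to\R$ and a relaxation $g$ of $f$ such that
\[
\gap(f,g)\le\frac2{\sqrt{\ln n}},\qquad 0\le f_0\le1,\qquad d(f_0)\ge\frac1{30}.
\]
\end{lemma}

\begin{proof}
Let $m=\lfloor\log_4n\rfloor$. By~\eqref{eq:r}, we have $r/(2m)\le2/\sqrt{\ln n}$ for large $n$. At most $n$ of the $m$-subsets of $[2m]$ contain the element $1$. Assign to each such set $S$ its own coordinate $x_S$ of $x\in\R^n$, and define $x_{[2m]\setminus S}=1-x_S$. The remaining coordinates are unused. Put
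\[
\Phi(x)=\E_B\max\{x_S\mid S\subseteq B,\ |S|=m\},
\]
where $B$ is a uniform $(m+r)$-subset of $[2m]$. Let $f$ and $g$ be the restrictions of $\Phi$ to $\Z^n$ and $(\frac12\Z)^n$.

The function $\Phi$ is convex. Any two of the affine functions $x_S$ agree precisely on a hyperplane $x_i=x_j$, $x_i+x_j=1$, or $2x_i=1$. Hence $\Phi$ is affine on every $\UJ$-simplex, and $g$ is a relaxation of $f$. Clearly $0\le f_0\le1$ and $g(c)=\frac12$.

We first bound the gap. Let $y$ be half-integral, and choose $j\in[2m]$ uniformly. Put $z_S=\lceil y_S\rceil$ if $j\in S$ and $z_S=\lfloor y_S\rfloor$ otherwise. This rule is consistent with $z_{[2m]\setminus S}=1-z_S$. Round the unused coordinates up or down by fair coins. Then $\E z=y$, so $\tilde f(y)\le\E f(z)$.

Fix $B$, and let $\mu=\max_{S\subseteq B}y_S$. If $\mu$ is an integer, then $\max_{S\subseteq B}z_S\le\mu$. Otherwise, this maximum is at most $\mu+\frac12$ when $j\in B$ and at most $\mu-\frac12$ when $j\notin B$. In either case its expectation is at most $\mu+r/(2m)$. Averaging over $B$, we obtain
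\begin{equation}\label{eq:examplegap}
\tilde f(y)-g(y)\le\frac r{2m}.
\end{equation}
Lemma~\ref{lem:gap} now gives the bound on the gap.

We next bound the width on $[0,1]^n$. Let $x\in\{0,1\}^n$. For $\tau\in\{0,1\}$, let $\mathcal B_\tau$ be the family of $(m+r)$-sets $B$ such that $x_S=\tau$ for all $m$-sets $S\subseteq B$. Then
\[
\frac{f(x)+f(\one-x)}2-g(c)
=\frac12\E_B\Bigl(\max_{S\subseteq B}x_S-\min_{S\subseteq B}x_S\Bigr)
=\frac12\Pr(B\notin\mathcal B_0\cup\mathcal B_1).
\]
The complements of the members of $\mathcal B_\tau$ form an intersecting family. Indeed, suppose that $B,B'\in\mathcal B_\tau$ have disjoint complements. Choose an $m$-set $S$ with $[2m]\setminus B'\subseteq S\subseteq B$. Then $[2m]\setminus S\subseteq B'$, so $x_S=\tau=1-x_S$, which is impossible.

By Lemma~\ref{lem:kleitman}, the width is at least $1/14$. Lemma~\ref{lem:distance} and~\eqref{eq:examplegap} give $2d(f_0)\ge\frac1{14}-\frac r{2m}\ge\frac1{15}$ for large $n$.
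\end{proof}

We can now state the main result.

\begin{theorem}[Functions on a unit hypercube]\label{thm:cube}
\leavevmode
\begin{enumerate}
\item[\textup{(i)}] For every $f:\{0,1\}^n\to\R$ and every relaxation $g$ of $f$,
\[
d(f)\le135\sqrt{\ln n}\,\bigl(\tilde f(c)-g(c)\bigr)\le135\sqrt{\ln n}\,\gap(f,g).
\]
\item[\textup{(ii)}] For all sufficiently large $n$, there are $f:\{0,1\}^n\to[0,1]$ and a relaxation $g$ of $f$ with $\gap(f,g)\le2/\sqrt{\ln n}$ and $d(f)\ge1/30$.
\end{enumerate}
Consequently, the least constant $K_n$ such that $d(f)\le K_n\gap(f,g)$ for all $f$ and $g$ is $\Theta(\sqrt{\log n})$.
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:width} and Lemmas~\ref{lem:gap} and~\ref{lem:distance}. For (ii), restrict the functions of Lemma~\ref{lem:example} to the unit hypercube. By Lemma~\ref{lem:gap}, this does not increase the gap.
\end{proof}

The same example shows that Theorem~\ref{thm:width} is optimal up to the constant.

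\begin{remark}\label{rem:quadratic}
Suppose that $f$ is a polynomial of degree at most two. Then $b-\nu$ agrees with a linear function on $\{-1,1\}^n$, so $\E b(Z)=\E\nu(Z)\ge w(g)$ for every random sign vector $Z$ with mean zero. Hence $w(g)=\tilde f(c)-g(c)$ and $d(f)\le\frac12\gap(f,g)$. The dependence on $n$ is therefore caused by terms of higher degree.
\end{remark}

\subsection{Functions on the integer lattice}\label{sec:lattice}

Theorem~\ref{thm:cube}(i) uses the relaxation only through its value at the center. We may therefore let the relaxation depend on the perturbation.

\begin{theorem}[Local stability on the integer lattice]\label{thm:lattice}
Let $f:\Z^n\to\R$ be L-extendable, and let $\varepsilon\ge0$. Suppose that, for every $p$ with $f[-p]$ bounded below, $f$ has a relaxation $g_p$ with
\[
\inf g_p[-p]\ge\inf f[-p]-\varepsilon.
\]
Then $d(f_z)\le135\,\varepsilon\sqrt{\ln n}$ for every $z\in\Z^n$. The order $\sqrt{\ln n}$ is optimal, even if $g_p$ is required to be independent of $p$.
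\end{theorem}

\begin{proof}
Take the vector $p$ given by Lemma~\ref{lem:gap} for $y=z+c$. By~\eqref{eq:support}, we have $\tilde f(z+c)-g_p(z+c)\le\varepsilon$. On the unit hypercube, $x\mapsto g_p(z+x)$ is a relaxation of $f_z$, and $x\mapsto\tilde f(z+x)$ is the local convex extension of $f_z$. Theorem~\ref{thm:cube}(i) gives the bound. Optimality follows from Lemma~\ref{lem:example}.
\end{proof}

A relaxation is \emph{exact} if it has the same infimum as the original function. The next corollary shows that the class of~\cite{YIK} does not grow when arbitrary exact relaxations are allowed.

\begin{corollary}
For an L-extendable function $f:\Z^n\to\R$, the following are equivalent.
\begin{enumerate}
\item[\textup{(i)}] $f$ is L-extendable through its local convex extension.
\item[\textup{(ii)}] Every linear perturbation of $f$ that is bounded below has an exact relaxation.
\item[\textup{(iii)}] For every $z\in\Z^n$, some relaxation of $f$ agrees with $\tilde f$ at $z+c$.
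\end{enumerate}
\end{corollary}

\begin{proof}
The relaxations of $f[-p]$ are the functions $g[-p]$ with $g$ a relaxation of $f$. So Lemma~\ref{lem:gap} gives (i)$\Rightarrow$(ii)$\Rightarrow$(iii). Under (iii), Theorem~\ref{thm:cube}(i) shows that $d(f_z)=0$ for all $z$, and (i) follows from Proposition~\ref{prop:YIK}.
\end{proof}

It is natural to ask whether the approximations in Theorem~\ref{thm:lattice} can be taken from one function on $\Z^n$, perhaps with a larger constant. For $n=2$ they can, because every function on $\{0,1\}^2$ is D-convex. For $n=3$ no constant suffices.

\begin{example}[Bounded gap and infinite global distance]\label{ex:global}
Define $f:\Z^3\to\R$ by
\[
f(x)=(x_1-x_2)^4+(x_3-x_2)^4+|x_1+x_3|.
\]
Let $\psi$ be the piecewise linear interpolation of $s^4$ at the integers. The function $\psi(y_1-y_2)+\psi(y_3-y_2)+|y_1+y_3|$ is convex and is affine on each $\UJ$-simplex, so it defines a relaxation $g$ of $f$. For half-integral $y$, averaging over $\lfloor y\rfloor$ and $\lceil y\rceil$ preserves the first two terms and increases the third by at most one. Hence $\gap(f,g)\le1$.

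We claim that $\sup|f-h|=+\infty$ for every $h:\Z^3\to\R$ all of whose restrictions $h_z$ are D-convex. Suppose instead that $|f-h|\le C$, and write
\[
\Delta_{ij}h(z)=h(z+e_i+e_j)-h(z+e_i)-h(z+e_j)+h(z).
\]
For $i\in\{1,3\}$ we have $\Delta_{i2}f(z)=-12(z_i-z_2)^2-2$. Fix an integer $K>C$. For a sufficiently large integer $R$, both $\Delta_{12}h(z)$ and $\Delta_{32}h(z)$ are negative at all points $z=(z_1,R,z_3)$ with $-K\le z_1,z_3<K$.

If a reflecting set for $h_z$ contains exactly one of $i$ and $j$, then $\Delta_{ij}h(z)\ge0$. At the points above, the reflecting set is therefore $\emptyset$ or $\{1,2,3\}$, and so $\Delta_{13}h(z)\le0$. Summing over these points gives
\[
h(K,R,K)+h(-K,R,-K)-h(K,R,-K)-h(-K,R,K)\le0.
\]
The same expression for $f$ equals $4K$. Thus $4K\le4C$, a contradiction.
\end{example}

\section{Conclusion}

For real-valued functions on $\{0,1\}^n$, the worst ratio of the distance to D-convexity to the gap of an L-convex relaxation is $\Theta(\sqrt{\log n})$. The same order is optimal for nearly opposite pairs in majority-closed sets, and for the unit hypercube restrictions of real-valued functions on $\Z^n$. On the whole lattice, a bounded gap does not imply a bounded distance.

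Our proof does not give an efficient method for finding the reflection, since Lemma~\ref{lem:weights} starts from an optimal opposite pair. It would be interesting to find a suitable reflection in polynomial time, given an oracle for the relaxation and a convex combination attaining $\tilde f(c)$. We have also not treated functions that take the value $+\infty$, and the constants are not optimized.

\appendix
\section{Gaussian Comparison for Theorem~\ref{thm:width}}\label{app:comparison}

Call a symmetric matrix $M$ \emph{diagonally dominant} if $M_{ii}\ge\sum_{j\ne i}|M_{ij}|$ for all $i$. We approximate $H_u$ by smooth functions with diagonally dominant Hessians and then interpolate between the two Gaussian vectors.

\begin{proof}[Proof of Lemma~\ref{lem:comparison}]
Put $\Psi(y)=\frac12(\hat b(u+y)+\hat b(u-y))$. This function is convex, Lipschitz, and bounded below by $\hat b(u)$. It is affine on each cell of a finite hyperplane arrangement whose normals $\beta$ are of the form $e_i$ or $e_i\pm e_j$. Across each wall, its gradient jumps by a nonnegative multiple of the normal pointing in the direction of crossing. Its distributional Hessian is therefore $\sum_\beta\beta\beta^\top\mu_\beta$ for some nonnegative measures $\mu_\beta$.

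For $0<\sigma\le1$, let $\Psi_\sigma$ be the convolution of $\Psi$ with a smooth probability density supported in the ball of radius $\sigma$. At every point, the Hessian of $\Psi_\sigma$ is a nonnegative combination of the matrices $\beta\beta^\top$. Hence it is diagonally dominant. Define
\[
\varphi_\sigma(v)=\sum_{i=1}^n(a_i+\sigma)\sqrt{v_i^2+\sigma^2},
\qquad
H^\sigma(x)=\min_y\{\Psi_\sigma(y)+\varphi_\sigma(x-y)\}.
\]
The function $\varphi_\sigma$ is coercive, and its Hessian is diagonal with positive entries. So the minimizer $y(x)$ exists, is unique, and is determined by $\nabla\Psi_\sigma(y)=\nabla\varphi_\sigma(x-y)$.

Write $M=\nabla^2\Psi_\sigma(y(x))$ and $D=\nabla^2\varphi_\sigma(x-y(x))$. By the implicit function theorem, $y(x)$ is smooth with Jacobian $J=(M+D)^{-1}D$. It follows that
\[
\nabla H^\sigma(x)=\nabla\varphi_\sigma(x-y(x)),
\qquad
\nabla^2H^\sigma(x)=D(I-J).
\]
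Let $v=Jt$ with $\|t\|_\infty\le1$, and choose $i$ with $|v_i|=\|v\|_\infty$. Diagonal dominance of $M$ gives
\[
D_{ii}|v_i|\le\bigl|((M+D)v)_i\bigr|=D_{ii}|t_i|\le D_{ii}.
\]
Thus $\|Jt\|_\infty\le1$, which means that $\sum_j|J_{ij}|\le1$ for every $i$. Consequently $\nabla^2H^\sigma(x)$ is diagonally dominant. For fixed $\sigma$, the formulas above also show that the first and second derivatives of $H^\sigma$ are bounded.

Let $\Gamma$ be a standard Gaussian vector, take $G,G',\Gamma$ independent, and put $G''=G'+\eta\Gamma$. The difference of the covariance matrices of $G''$ and $G$ is $\Theta=\Sigma'+\eta^2I-\Sigma$. It satisfies $\Theta_{ii}=\eta^2$ and $|\Theta_{ij}|\le\eta^2$. Gaussian integration by parts gives the interpolation formula (see~\cite[Section~2]{Cha})
\[
\E H^\sigma(G'')-\E H^\sigma(G)
=\frac12\int_0^1\E\sum_{i,j}\Theta_{ij}\,
\partial_i\partial_jH^\sigma\bigl(\sqrt{1-s}\,G+\sqrt s\,G''\bigr)\,ds.
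\]
The sum is nonnegative by diagonal dominance. Hence $\E H^\sigma(G)\le\E H^\sigma(G'')$.

Now let $\sigma\to0$. We have $\Psi_\sigma\to\Psi$ uniformly, while $\varphi_\sigma\ge\|\cdot\|_a$ and $\varphi_\sigma\to\|\cdot\|_a$ pointwise. Therefore $H^\sigma\to H_u$ pointwise. The bounds $\hat b(u)\le H^\sigma(x)\le\Psi_\sigma(0)+\varphi_1(x)$ allow dominated convergence. Using~\eqref{eq:Hprops}, we conclude that
\[
\E H_u(G)\le\E H_u(G'+\eta\Gamma)\le\E H_u(G')+\eta\,\E\|\Gamma\|_a=\E H_u(G')+\sqrt{2/\pi}\,\eta A.\qedhere
\]
\end{proof}

\end{document}
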